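\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Deg}{Deg}
\DeclareMathOperator{\ind}{ind^-}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\W}{\mathcal W}

\title{The cost of determinants and Morse indices of block Jacobi matrices at many thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baranzini and Beschastnyi compute the determinant and the Morse index of a block Jacobi matrix with $N$ blocks of order $n$ by $O(N)$ operations on blocks. We ask how much can be saved when these invariants are needed at $m\le N$ fixed, distinct real shifts. We use deterministic computation trees in which linear operations are free, while a quadratic polynomial, a reciprocal or a sign test costs one unit. For every fixed choice of invertible off-diagonal blocks, and for $m$ above a large absolute constant, even the parity of the sum of the $m$ indices costs $\Omega(n^2N\log m)$. The same lower bound follows for ordinary arithmetic. In our cost measure and on generic inputs, it is attained for the $m$ determinants, and also for the $m$ indices when $n\ge\log m$. The proof rests on a lower bound for products of matrix pencils, obtained from the dimension of a Springer fibre.
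\end{abstract}

\section{Introduction}
\subsection{Motivation}

Consider a real block Jacobi matrix
\[
\I=\begin{pmatrix}
S_1&R_1&&\\
R_1^t&S_2&\ddots&\\
&\ddots&\ddots&R_{N-1}\\
&&R_{N-1}^t&S_N
\end{pmatrix},
\]
with blocks of order $n$, where the $S_k$ are symmetric. We call the indices $1,\dots,N$ \emph{sites}. Baranzini and Beschastnyi \cite{BB} view $\I$ as the matrix of the discrete linear quadratic regulator problem
\[
\sum_k\big(|u_k|^2-\langle Q_kx_k,x_k\rangle\big),\qquad
x_{k+1}-x_k=A_kx_k+B_ku_k,
\]
with $x_0=x_{N+1}=0$. In this correspondence the $R_k$ and the sums $S_k+Q_k$ depend only on the dynamics $(A_k,B_k)$. From the Hamiltonian flow of the problem they obtain $\det(\I-\lambda)$ and the number $\ind(\I-\lambda)$ of eigenvalues below a threshold $\lambda$, using $O(N)$ operations on blocks.

A histogram of the spectrum requires $m$ thresholds, and repeating their computation takes $O(Nm)$ block operations. One might hope to share the work between thresholds and reach $O(N+m)$, at least for simple dynamics known in advance. We show that no dynamics with invertible $R_k$ allows this. For large $m\le N$, order $N\log m$ block operations are necessary, uniformly in $n$.

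For $n=1$ logarithmic lower bounds are classical. Strassen proved them for elementary symmetric functions \cite{S73} and continued fractions \cite{S83}. Applied to diagonal matrices, the methods of \cite{S73,BS,BenOr} give order $nN\log(nN)$ scalar operations for the characteristic polynomial and $nN\log m$ for $m$ thresholds. When $n$ is large these bounds are smaller than the number of entries. A second line of work reduces matrix multiplication to problems of linear algebra \cite{BS,BKL,Chen}; the resulting bounds do not grow with $m$. On the algorithmic side, product trees for banded recurrences are developed in \cite{DeSa}, where the cost is compared with the input size up to logarithmic factors. We know of no earlier lower bound in which $\log m$ multiplies the full input size $n^2N$.

Let us fix the cost measure. A \emph{tree} is a finite deterministic program which keeps a list of real values, initially the input. Each step does one of the following:
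\begin{itemize}
\item it appends $q$, a polynomial of degree at most two in the listed values;
\item it appends $1/a$, where $a$ is an affine function of the listed values;
\item it branches on the sign of such a function $a$.
\end{itemize}
The outputs are affine functions of the listed values, and all coefficients are arbitrary real constants. The \emph{cost} is the largest number of steps on a path. A tree solves a problem \emph{generically} if, outside a proper algebraic subset of inputs, it never divides by zero and its output is correct.

An ordinary program with $L$ multiplications, divisions and comparisons, and any number of additions, has cost at most $2L$. Thus our lower bounds apply to it. The measure is also suited to counting block operations. A product of two blocks costs $n^2$. So do, generically and up to a constant, an inverse, a determinant and an inertia index. Indeed, after a constant change of basis to avoid zero pivots, each entry of a triangular factorization, or of the inverse of a factor, takes one inner product and one division.

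\subsection{Main results}

Logarithms are to base two, and all implied constants are absolute.

\begin{ass}\label{ass}
The invertible matrices $R_1,\dots,R_{N-1}$ and the distinct real numbers $\lambda_1,\dots,\lambda_m$ are fixed, and the tree may depend on them in any way. The input is $S=(S_1,\dots,S_N)$.
\end{ass}

In control terms, the dynamics can be preprocessed for free and only the weights $Q_k$ vary. The lower bound concerns a single bit of output, the parity of $\sum_j\ind(\I-\lambda_j)$.

\begin{thm}\label{thm:lower}
Let $n\ge1$, $N\ge m\ge20$ and $\ell=\lfloor m/10\rfloor$. Under Assumption~\ref{ass}, every tree which generically finds the sign of $\prod_{j=1}^m\det(\I-\lambda_j)$ has cost at least
\[
\frac{n^2N}{1080}\,\big(\log\ell-\log\log\ell-74\big).
\]
This is $\Omega(n^2N\log m)$ once $m$ exceeds an absolute constant.
\end{thm}

\begin{thm}\label{thm:upper}
Let $N\ge m\ge2$. Under Assumption~\ref{ass}, the $m$ numbers $\det(\I-\lambda_j)$ can be computed generically at cost $O(n^2N\log m)$. The $m$ numbers $\ind(\I-\lambda_j)$ can be computed generically at cost $O(n^2N\log m+nN\log^2m)$.
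\end{thm}

\begin{cor}\label{cor}
There is an absolute constant $m_0$ such that, under Assumption~\ref{ass} and for $N\ge m\ge m_0$, the least cost of a generic computation is
\begin{itemize}
\item $\Theta(n^2N\log m)$ for the $m$ determinants;
\item $\Theta(n^2N\log m)$ for the $m$ indices, provided $n\ge\log m$;
\item $\Theta(n^2N\log N)$ for the characteristic polynomial of $\I$.
\end{itemize}
\end{cor}

The factor $n^2$ in front of the logarithm comes from the following matrix version of Strassen's theorem on elementary symmetric functions. As $\ell\to\infty$, the ratio of its two bounds tends to $2n/(n+1)$.

\begin{thm}\label{thm:pencils}
Let $\ell\ge2$, and let $L$ be the least cost of generically computing the coefficients of $(\lambda-X_1)\cdots(\lambda-X_\ell)$ from arbitrary $n\times n$ matrices $X_k$. Then
\[
\frac{n(n+1)}2\,\ell\,(\log\ell-\log\log\ell-2)\le L\le n^2\ell\lceil\log\ell\rceil.
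\]
\end{thm}

\begin{remark}
Theorem~\ref{thm:lower} is asymptotic: with our constants it says nothing for $m$ of practical size. Sharpness is claimed only in the cost measure above. In ordinary arithmetic a product of blocks may take more than $O(n^2)$ operations, and our bound complements those obtained from matrix multiplication.
\end{remark}

In Section~\ref{sec:lagrange} we convert a tree into algebraic varieties of controlled degree. Section~\ref{sec:pencils} proves Theorem~\ref{thm:pencils}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:applications} combines standard techniques to obtain the upper bounds and deduces the corollary.

\section{Eigenvalue tests and Lagrange multipliers}\label{sec:lagrange}

A \emph{variety} is a Zariski closed subset of a complex affine space. Its degree is the sum of the degrees of its irreducible components. We use the following standard facts, see \cite{Heintz} and \cite[Chapter 8]{BCS}.
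\begin{enumerate}
\item[(a)] The degree of a product is the product of the degrees. The degree of an intersection is at most this product (B\'ezout's inequality).
\item[(b)] Taking the closure of the image under an affine map increases neither degree nor dimension.
\item[(c)] A generic linear map to $\C^{d+1}$ sends an irreducible variety of dimension $d$ onto a hypersurface of the same degree. A proper subvariety of $\C^{d+1}$ of degree at most $D$ lies in a hypersurface of degree at most $D$.
\end{enumerate}

For a rational map $F$, let $\Deg F$ be the degree of the closure of its complex graph. By (a) and (b), it does not increase if we compose $F$ with an affine map on the target, or restrict $F$ to an affine subspace meeting its domain. Also, a system $F=v$ has at most $\Deg F$ isolated solutions. We will need that degree bounds survive limits.

\begin{lemma}\label{lem:limit}
Let $F$ be a rational map, regular on a non-empty Zariski open set $\mathcal U\subset\C^d$. Suppose that for every finite set $X\subset\mathcal U\cap\R^d$ and every $\eta>0$ some variety of dimension at most $d$ and degree at most $D$ passes within $\eta$ of all the points $(x,F(x))$, $x\in X$. Then $\Deg F\le D$.
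\end{lemma}

\begin{proof}
Let $\Gamma$ be the closure of the graph, and choose a linear map $\pi$ for $\Gamma$ as in (c). Take a dense sequence in $\mathcal U\cap\R^d$ and apply the hypothesis to its first $k$ terms with $\eta=1/k$. By (b) and (c), the image under $\pi$ of the resulting variety is annihilated by a polynomial $f_k$ of degree at most $D$, with coefficient vector of norm one. A subsequence converges to some $f\neq0$. This polynomial vanishes at $\pi(x,F(x))$ for every term $x$ of the sequence, hence on $\pi(\Gamma)$. Therefore $\deg\Gamma\le D$.
\end{proof}

The values computed along a path of a tree are rational functions of the input, and tests of identically zero functions can be deleted. Call a path \emph{generic} if some input follows it to a leaf with all divisors and all tested values non-zero. The inputs following a generic path form an open set. A tree of cost $L$ has at most $2^L$ generic paths. If it solves a problem generically, every input outside a proper algebraic subset follows one of them.

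For the rest of this section, fix a tree of cost $L$ as in Theorem~\ref{thm:lower}.

\begin{lemma}\label{lem:generic}
If $S$ follows a generic path, no $\lambda_j$ is an eigenvalue of $\I$.
\end{lemma}

\begin{proof}
Put $f(S)=\prod_j\det(\I-\lambda_j)$, and write $S+t$ for the input corresponding to $\I+t$. For generic $S$ the polynomial $t\mapsto f(S+t)$ has simple roots. To see that its discriminant is not identically zero, take diagonal $S_k$ whose $nN$ diagonal entries are very far apart.

Suppose $f(S_0)=0$, where $S_0$ follows a generic path. Choose $S$ near $S_0$ with simple roots and outside the exceptional set of the tree. All roots of $f(S+t)$ are real, so it changes sign at some small $t$. The line $S+t$ meets the exceptional set in finitely many points. Thus the same leaf would have to output both signs.
\end{proof}

The next lemma says that the tree implicitly locates matrices having the thresholds as eigenvalues of high multiplicity. Adding a generic linear term to make a minimum non-degenerate is a standard device; Chen \cite{Chen} uses it in a related way for trees that verify a matrix product.

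\begin{lemma}\label{lem:lagrange}
Delete some sites from $\I$, and let the remaining diagonal blocks depend affinely on $(x,y)\in\R^d\times\R^e$. Call the resulting principal submatrix $\J(x,y)$. For some $\mu\le m$ put
\[
\nu(x,y)=\sum_{j=1}^\mu\dim\ker(\J(x,y)-\lambda_j).
\]
Let $(x_i,y_i)$ be finitely many points such that $\nu(x_i,\cdot)$ has a strict local maximum at $y_i$. Then for every $\eta>0$ some variety of dimension at most $d$ and degree at most $2^{6L+e}$ passes within $\eta$ of all these points.
\end{lemma}

\begin{proof}
Write $\nu_i=\nu(x_i,y_i)$. Decrease $\eta$ so that $\nu(x_i,y)<\nu_i$ on each sphere $|y-y_i|=\eta$. By compactness there is $\varepsilon>0$ such that, on this sphere, fewer than $\nu_i$ eigenvalues of $\J(x_i,y)$ lie within $2\varepsilon$ of $\{\lambda_1,\dots,\lambda_\mu\}$.

Restore the deleted sites, with diagonal blocks equal to a scalar $w$. As $w\to+\infty$, the additional eigenvalues tend to $+\infty$ and the others tend to those of $\J$, uniformly on compact sets. Fix a large $w$ and add a small generic constant perturbation to all diagonal blocks. We obtain an affine family of inputs $\I(x,y)$ with two properties:
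\begin{itemize}
\item both $\I(x_i,y_i)+\varepsilon$ and $\I(x_i,y_i)-\varepsilon$ follow generic paths;
\item the number of eigenvalues of $\I(x_i,y)$ in $\bigcup_{j\le\mu}(\lambda_j-\varepsilon,\lambda_j+\varepsilon)$ is at least $\nu_i$ at $y_i$, and less than $\nu_i$ on the sphere.
\end{itemize}
Consider the open set of $y$ for which $\I(x_i,y)\pm\varepsilon$ follow the same two paths as at $y_i$. Let $\mathcal C_i$ be its connected component containing $y_i$. By Lemma~\ref{lem:generic}, no eigenvalue crosses any $\lambda_j\pm\varepsilon$ on $\mathcal C_i$. Hence $\mathcal C_i$ misses the sphere and lies in the ball $|y-y_i|<\eta$.

Given a pair of generic paths, introduce one variable for each step of either path. For a quadratic step it satisfies $z_k-q=0$. For a reciprocal or a test it satisfies $z_ka-1=0$. This gives a system
\[
h(x,y,z)=0
\]
of $r\le2L$ equations of degree at most two in which $z$ has $r$ components. Where the two paths are followed, $\partial_zh$ is triangular and invertible, and $z$ is an analytic function of $(x,y)$. Put $\Psi=\sum_kz_k^2$.

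At a boundary point of $\mathcal C_i$ one of the two inputs leaves its path. At the first step where this happens, the divisor or tested value $a$ is continuous and vanishes. Thus $\Psi(x_i,y)\to+\infty$ at the boundary of $\mathcal C_i$. By Sard's theorem, choose a common regular value $v$ of the finitely many maps $\nabla_y\Psi(x_i,\cdot)\colon\mathcal C_i\to\R^e$. Then $\Psi(x_i,y)-\langle v,y\rangle$ attains its minimum at a point $y_i^*\in\mathcal C_i$, where its Hessian is invertible.

The Lagrange multiplier rule at this point reads
\begin{equation}\label{eq:lagrange}
h=0,\qquad 2z+(\partial_zh)^t\psi=0,\qquad(\partial_yh)^t\psi=v.
\end{equation}
These are $2r+e$ equations of degree at most two in $(x,y,z,\psi)$. Near our solution the first two groups determine $z$ and $\psi$ as holomorphic functions of $(x,y)$. The last group becomes $\nabla_y\Psi=v$, which determines $y$ as a holomorphic function of $x$. So the solution lies on a component of \eqref{eq:lagrange} of dimension $d$.

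The components of dimension $d$ have total degree at most $2^{4L+e}$. Project them to the variables $(x,y)$, take closures, and form the union over the at most $2^{2L}$ pairs of paths. This variety contains every $(x_i,y_i^*)$.
\end{proof}

\section{Products of pencils and invariant flags}\label{sec:pencils}

Write
\[
(\lambda-X_1)\cdots(\lambda-X_\ell)=\lambda^\ell+C_1\lambda^{\ell-1}+\dots+C_\ell,
\]
and let $F_{n,\ell}$ be the map $X\mapsto(C_1,\dots,C_\ell)$. The entries of $C_r$ are homogeneous of degree $r$. Strassen's scalar argument counts the factorizations of a generic polynomial. For matrices this count is $(n\ell)!/(n!)^\ell$, whose logarithm has order only $n\ell\log\ell$. We look instead at the factorizations of $\lambda^\ell$.

We use a theorem of Spaltenstein \cite{Spa}: if a nilpotent operator has Jordan blocks of sizes $\ell_1\ge\ell_2\ge\dots$, then its variety of invariant complete flags, the \emph{Springer fibre}, has dimension $\sum_i(i-1)\ell_i$. The passage from polynomial matrices to flags, and the resulting dimension estimate, are familiar from the theory of the affine Grassmannian \cite{MV}.

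\begin{lemma}\label{lem:flags}
The variety $Z=F_{n,\ell}^{-1}(0)$ has dimension at most $\ell n(n-1)/2$.
\end{lemma}

\begin{proof}
Multiplication by $\lambda$ on $E=\C[\lambda]^n/\lambda^\ell\C[\lambda]^n$ has $n$ Jordan blocks of size $\ell$. Its Springer fibre has dimension $\ell n(n-1)/2$.

For $X\in Z$ put $P_k=(\lambda-X_1)\cdots(\lambda-X_k)$. Since $P_\ell=\lambda^\ell$, the spaces
\[
E_k=P_k\C[\lambda]^n/\lambda^\ell\C[\lambda]^n
\]
form a decreasing invariant flag in $E$. The columns of $\lambda^iP_k$, $0\le i<\ell-k$, are a basis of $E_k$, so the flag depends regularly on $X$.

The flag also determines $X$. Indeed, $P_k\C[\lambda]^n$ contains no non-zero vector of degree less than $k$. Hence $P_k$ is the only monic polynomial of degree $k$ with columns in this module, and the $P_k$ determine the $X_k$. Finally, every invariant flag can be refined to an invariant complete flag. Thus $Z$ maps injectively into an image of the Springer fibre.
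\end{proof}

\begin{lemma}\label{lem:pencils}
For $\ell\ge2$,
\[
\log\Deg F_{n,\ell}\ge\frac{n(n+1)}2\,\ell\,(\log\ell-\log\log\ell-2).
\]
\end{lemma}

\begin{proof}
For $1\le r\le\ell$ put
\[
\kappa=\frac{\ell n(n+1)}2-(r-1)n^2.
\]
We claim that $\Deg F_{n,\ell}\ge r^\kappa$, and may assume $\kappa>0$. The variety $Z$ is cut out of the cone $Z_r=\{C_r=\dots=C_\ell=0\}$ by $(r-1)n^2$ homogeneous equations. By Lemma~\ref{lem:flags}, $Z_r$ has codimension at least $\kappa$ in $\C^{\ell n^2}$. Choose a linear subspace $H$ of dimension $\kappa$ with $H\cap Z_r=\{0\}$.

Let $f_1,\dots,f_\kappa$ be generic linear combinations of the entries of $C_r,\dots,C_\ell$, restricted to $H$. These entries have no common zero except the origin. So no $f_i$ vanishes identically on a positive-dimensional component of $\{f_1=\dots=f_{i-1}=0\}$, and the origin is an isolated zero of $f=(f_1,\dots,f_\kappa)$.

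The multiplicity of an isolated zero of a square system is at least the product of the orders of vanishing of its equations \cite[Section 12.4]{Fulton}. Here it is at least $r^\kappa$. For a small regular value $v$, the system $f=v$ therefore has at least $r^\kappa$ isolated solutions. This proves the claim.

Take $r=\lceil\ell/\log\ell\rceil$. Then $\log r\ge\log\ell-\log\log\ell$ and $(r-1)n^2\log r\le n^2\ell\le n(n+1)\ell$. The stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencils}]
The lower bound is now Strassen's degree argument \cite{S73}. A generic path gives at most $L$ equations of the form $z_k=q$ or $z_ka=1$. The closure of the graph of the computed values is a component of their solution set, and the outputs are affine functions on it. Hence $\Deg F_{n,\ell}\le2^L$, and Lemma~\ref{lem:pencils} applies.

For the upper bound, the product of two monic matrix polynomials of degrees $a$ and $b$ costs $(a+b)n^2$, one step for each entry of a non-leading coefficient. Multiplying the pencils along a balanced binary tree costs at most $n^2\ell$ on each of $\lceil\log\ell\rceil$ levels.
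\end{proof}

\section{Proof of the lower bound for Jacobi matrices}\label{sec:lower}

We first show that the values of a Weyl function at the thresholds form a map of large degree. We then attach auxiliary sites which express these values through eigenvalue multiplicities, so that Lemma~\ref{lem:lagrange} applies.

Put $R_N=1$. The eigenvalue equation
\begin{equation}\label{eq:rec}
R_{k-1}^t\xi_{k-1}+(S_k-\lambda)\xi_k+R_k\xi_{k+1}=0
\end{equation}
says that $(\xi_k,R_{k-1}^t\xi_{k-1})$ is sent to $(\xi_{k+1},R_k^t\xi_k)$ by the matrix
\[
M_k(\lambda)=\begin{pmatrix}R_k^{-1}(\lambda-S_k)&-R_k^{-1}\\R_k^t&0\end{pmatrix},
\]
which has determinant one. Let $\I_{a,b}$ be the principal submatrix on the sites $a,\dots,b$, and write the corresponding flow as
\[
\Phi_{a,b}=M_b\cdots M_a=\begin{pmatrix}U&V\\U'&V'\end{pmatrix}.
\]
The \emph{Weyl function} $W(\lambda)$ is the first diagonal block of $(\I_{a,b}-\lambda)^{-1}$. Denote the last diagonal block by $\widehat W(\lambda)$. We have the known identities
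\begin{equation}\label{eq:flow}
\begin{gathered}
\det(\lambda-\I_{a,b})=\det U\prod_{k=a}^b\det R_k,\\
W=U^{-1}V,\qquad R_b^t\widehat WR_b=-U'U^{-1}.
\end{gathered}
\end{equation}
The first is the determinant formula of \cite{Mol,BB} in these coordinates. It holds because the pivots of block elimination are $R_kU_{a,k}U_{a,k-1}^{-1}$. The other two follow by solving \eqref{eq:rec} with a source at the first or the last site.

Fix $\ell\ge2$ and put
\[
M=2\ell-1,\qquad\mu=4\ell,
\]
assuming $\mu\le m$. For an interval of $M$ sites, let $x$ be the list of its diagonal blocks and define
\[
\W(x)=\big(W(\lambda_1),\dots,W(\lambda_\mu)\big).
\]
This map is regular on the set $\mathcal U$ of complex symmetric $x$ for which $U(\lambda_1),\dots,U(\lambda_\mu)$ are invertible.

\begin{lemma}\label{lem:weyl}
For any invertible real matrices $R_k$,
\[
\log\Deg\W\ge\frac{n^2\ell}9(\log\ell-\log\log\ell-2)-\mu n^2.
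\]
\end{lemma}

\begin{proof}
Number the sites $1,\dots,M$, and regard $U$ as the map sending $x$ to the coefficients of $U(\lambda)$. We first bound $\Deg U$. By Lemma~\ref{lem:limit}, an upper bound for $\Deg$ passes to pointwise limits of polynomial maps. As $s\to\infty$,
\[
s^{-M}U(s\lambda;sx)\longrightarrow R_M^{-1}(\lambda-S_M)\cdots R_1^{-1}(\lambda-S_1).
\]
We use the even sites to remove the $R_k$. Take polar decompositions $R_{2i-1}(R_{2i}^t)^{-1}=O_i^tP_i$, with $O_i$ orthogonal and $P_i$ symmetric. Set $S_{2i}=-sR_{2i}P_iR_{2i}^t$ in the product above. Then
\[
s^{-1}R_{2i}^{-1}(\lambda-S_{2i})R_{2i-1}^{-1}\longrightarrow O_i.
\]
Put $G_i=O_{i-1}\cdots O_1$ and $S_{2i-1}=G_iZ_iG_i^t$. After division by $s^{\ell-1}$ the product tends to
\[
R_M^{-1}G_\ell(\lambda-Z_\ell)\cdots(\lambda-Z_1),
\]
where the $Z_i$ are arbitrary complex symmetric matrices.

For $n\ge2$ let $p=\lfloor n/2\rfloor$. The matrix $\Pi=\frac12\left(\begin{smallmatrix}1&-\mathrm i\\\mathrm i&1\end{smallmatrix}\right)$ satisfies $\Pi^2=\Pi$ and $\Pi^t=1-\Pi$. Restrict to the symmetric matrices
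\[
Z_i=X_i\otimes\Pi+X_i^t\otimes\Pi^t,
\]
with $X_i$ arbitrary of order $p$, adding a zero row and column if $n$ is odd. The coefficient of $\Pi$ in $(\lambda-Z_\ell)\cdots(\lambda-Z_1)$ is $(\lambda-X_\ell)\cdots(\lambda-X_1)$. Thus $\Deg U\ge\Deg F_{p,\ell}$. For $n=1$ the same holds with $p=1$. In every case $p(p+1)/2\ge n^2/9$, so Lemma~\ref{lem:pencils} gives
\[
\log\Deg U\ge\frac{n^2\ell}9(\log\ell-\log\log\ell-2).
\]

It remains to show that $\Deg U\le2^{\mu n^2}\Deg\W$. Consider matrix polynomials $\widetilde U,\widetilde V$ such that $\widetilde V$ has degree less than $M$, while $\widetilde U$ has degree $M$ and the same constant invertible leading coefficient as $U$. We claim that for $x\in\mathcal U$ the equations
\begin{equation}\label{eq:interp}
\widetilde U(\lambda_j)W(\lambda_j)=\widetilde V(\lambda_j),\qquad j=1,\dots,\mu,
\end{equation}
have the unique solution $(U,V)$. Since $W$ is symmetric, $W=V^t(U^t)^{-1}$. Hence $\widetilde UV^t-\widetilde VU^t$ vanishes at $\mu$ points. Its degree is at most $2M-1<\mu$, so it is zero. Therefore $(\widetilde U,\widetilde V)=H(U,V)$ with $H=\widetilde UU^{-1}$. As $\det\Phi_{1,M}=1$, the block row $(U,V)$ has a polynomial right inverse, so $H$ is a polynomial. It tends to $1$ at infinity, and thus $H=1$.

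Now take the product of the closure of the graph of $\W$ with the affine space of pairs $(\widetilde U,\widetilde V)$, and impose the $\mu n^2$ quadratic equations \eqref{eq:interp}. Over $\mathcal U$ we obtain exactly the graph of $(\W,U,V)$, whose closure is therefore a component of the intersection. Facts (a) and (b) finish the proof.
\end{proof}

Next consider $2\mu+M$ consecutive sites, numbered from $1$. Let $x$ be the last $M$ diagonal blocks, with their map $\W$. On the first $2\mu$ sites place the blocks
\[
Y_1,\ u,\ Y_2,\ u,\ \dots,\ u,\ Y_\mu,\ \delta^{-1},
\]
where the $Y_j$ are symmetric and $u,\delta$ are scalars. Call this principal submatrix $\J_\delta(x,Y)$.

\begin{lemma}\label{lem:read}
There are a real number $u$, an analytic curve $Y^0(\delta)$ and an invertible linear map $\Lambda$, all independent of $x$, with the following property. For each real $x\in\mathcal U$ and all sufficiently small $\delta>0$, the function $Y\mapsto\sum_{j\le\mu}\dim\ker(\J_\delta(x,Y)-\lambda_j)$ has a strict local maximum at a point
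\begin{equation}\label{eq:read}
Y(x,\delta)=Y^0(\delta)+\delta^2\Lambda\W(x)+O(\delta^3).
\end{equation}
Here the error term may depend on $x$ and on the fixed data.
\end{lemma}

\begin{proof}
Let $T(Y)$ be the submatrix on the first $2\mu-1$ sites. Let $\sigma_j(Y)$ be the Schur complement of $T(Y)-\lambda_j$ obtained by eliminating all sites except $2j-1$. Eliminating the even sites first leaves $\operatorname{diag}(Y_i-\lambda_j)+O(1/u)$. Since the thresholds are distinct, $\sigma_j$ is analytic in $(Y,1/u)$ near the point $Y_i=\lambda_i$, $1/u=0$. It equals $Y_j-\lambda_j$ at $1/u=0$. By the implicit function theorem we can fix a large $u$ and a point $Y^*$ at which $\sigma=(\sigma_1,\dots,\sigma_\mu)$ vanishes and has invertible differential.

In $\J_\delta-\lambda_j$ eliminate all sites except $2j-1$ and $2\mu$. With $R=R_{2\mu}$, the result is
\[
\begin{pmatrix}
\sigma_j(Y)&\beta_j(Y)\\
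\beta_j(Y)^t&\delta^{-1}+\gamma_j(Y)-RW(\lambda_j)R^t
\end{pmatrix},
\]
where $\beta_j,\gamma_j$ are analytic near $Y^*$ and do not depend on $x$ or $\delta$.

The matrix $\beta_j(Y^*)$ is invertible. Indeed, since $\sigma_j(Y^*)=0$, every $v\in\R^n$ extends to a vector $\xi\in\ker(T(Y^*)-\lambda_j)$ with $\xi_{2j-1}=v$, and then $\beta_j(Y^*)^tv=R_{2\mu-1}^t\xi_{2\mu-1}$. If this is zero, running \eqref{eq:rec} backwards gives $\xi=0$, so $v=0$.

For small $\delta$ we may eliminate the site $2\mu$ as well. The kernel of $\J_\delta-\lambda_j$ is then isomorphic to the kernel of the symmetric $n\times n$ matrix
\[
\Theta_j=\sigma_j-\delta\beta_j\big(1+\delta\gamma_j-\delta RW(\lambda_j)R^t\big)^{-1}\beta_j^t.
\]
The map $\Theta=(\Theta_j)$ is analytic near $(Y,\delta)=(Y^*,0)$ and equals $\sigma$ at $\delta=0$. It therefore has a unique zero $Y(x,\delta)$ near $Y^*$. The sum of the kernel dimensions is $n\mu$ at this zero and smaller at nearby points.

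Let $\Theta^0$ be the same expression with $W$ replaced by $0$, and let $Y^0(\delta)$ be its zero. Since
\[
\Theta_j=\Theta_j^0-\delta^2\beta_jRW(\lambda_j)R^t\beta_j^t+O(\delta^3),
\]
formula \eqref{eq:read} holds with the invertible map
\[
\Lambda(W_1,\dots,W_\mu)=d\sigma(Y^*)^{-1}\big(\beta_j(Y^*)RW_jR^t\beta_j(Y^*)^t\big)_{j\le\mu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L$ be the cost of the tree and $\ell=\lfloor m/10\rfloor$. Then $\mu\le m$ and $2\mu+M+1=10\ell\le N$. Choose
\[
K=\lfloor N/(10\ell)\rfloor\ge N/(20\ell)
\]
disjoint intervals of $10\ell$ sites. Delete the last site of each interval and all sites outside the intervals. What remains is a direct sum of $K$ matrices, to each of which we apply Lemma~\ref{lem:read} with its own blocks $R_k$.

Collect the variables of these matrices in $x\in\R^d$ and $y\in\R^e$, where $e\le K\mu n^2$. Let $F=\W_1\times\dots\times\W_K$ be the product of their Weyl maps, and collect their curves and linear maps in $y^0(\delta)$ and $\Lambda$.

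Take a finite set of real $x$ in the product of the sets $\mathcal U$. For small $\delta$, Lemmas~\ref{lem:lagrange} and~\ref{lem:read} give a variety of dimension at most $d$ and degree at most $2^{6L+e}$ which passes within $\delta^3$ of each point $(x,y(x,\delta))$. Apply the affine isomorphism
\[
(x,y)\longmapsto\big(x,\ \delta^{-2}\Lambda^{-1}(y-y^0(\delta))\big).
\]
By \eqref{eq:read}, the distance from the image to each $(x,F(x))$ tends to zero with $\delta$. Lemma~\ref{lem:limit} yields $\Deg F\le2^{6L+e}$. On the other hand $\Deg F=\prod_i\Deg\W_i$, so Lemma~\ref{lem:weyl} gives
\begin{align*}
6L&\ge K\Big(\frac{n^2\ell}9(\log\ell-\log\log\ell-2)-2\mu n^2\Big)\\
&=\frac{K\ell n^2}9(\log\ell-\log\log\ell-74).
\end{align*}
If the last factor is negative there is nothing to prove. Otherwise use $K\ell\ge N/20$.
\end{proof}

\section{Matching algorithms and applications}\label{sec:applications}

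The first two subsections prove Theorem~\ref{thm:upper}. All inputs are generic.

\subsection{Determinants}

Divide the sites into $\lceil N/m\rceil$ consecutive groups of at most $m$ sites. For each group compute the polynomial $\Phi_{a,b}(\lambda)$ along a balanced product tree. As in Section~\ref{sec:pencils}, this costs $O(n^2m\log m)$. Evaluation at the fixed thresholds is linear, hence free. For each threshold, multiply the flows of the groups and apply \eqref{eq:flow}, at cost $O(n^2N/m)$. The total is $O(n^2N\log m)$.

\subsection{Morse indices}

For a group with sites $a,\dots,b$, additivity of the inertia under Schur complements gives
\begin{equation}\label{eq:inertia}
\begin{aligned}
\ind(\I_{1,b}-\lambda)={}&\ind(\I_{1,a-1}-\lambda)+\ind(\I_{a+1,b}-\lambda)\\
&+\ind\big(S_a-\lambda-R_{a-1}^t\widehat W_{1,a-1}R_{a-1}-R_aW_{a+1,b}R_a^t\big),
\end{aligned}
\end{equation}
where terms belonging to empty intervals are omitted. Compute the polynomials $\Phi_{a+1,b}$ and the values $\Phi_{1,a-1}(\lambda_j)$ as above. By \eqref{eq:flow}, the last term of \eqref{eq:inertia} then costs $O(n^2)$ for each group and threshold, so $O(n^2N)$ in total. It remains to find the $m$ indices of each non-empty matrix $J=\I_{a+1,b}$, of order $D\le nm$.

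We replace $J$ by a scalar Jacobi matrix. Some input gives $J$ a simple spectrum, and by \eqref{eq:rec} the first block of every eigenvector is non-zero. We can thus fix a unit vector $v\in\R^n$ for which $w(\lambda)=\langle W(\lambda)v,v\rangle$ has $D$ poles for that input, and hence for generic input. The Lanczos process then gives a scalar Jacobi matrix $J'$ of order $D$, with the same spectrum as $J$ and with Weyl function $w$. Its diagonal entries $a_i$ and squared off-diagonal entries $b_i^2$ are the coefficients of the continued fraction of $w$.

These coefficients are cheap to find. Comparing powers of $\lambda$ in $UWv=Vv$ gives each successive coefficient of the expansion of $Wv$ at infinity in $n$ quadratic steps. So the expansion of $w$ through $\lambda^{-2D}$ costs $O(nD)$. This truncated series has the same first $D$ partial quotients as $w$. The Knuth--Sch\"onhage algorithm computes the continued fraction of a rational function of degree at most $2D$ with $O(D\log(2D))$ multiplications and divisions, linear operations being free \cite{S83}. Its zero tests can be omitted on generic input. Normalizing the quotients gives all $a_i$ and $b_i^2$ in $O(D)$ further steps.

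Now split the sites of $J'$ recursively, each time removing a middle site. The characteristic polynomial of an interval is the upper left entry of a product of matrices
\[
\begin{pmatrix}\lambda-a_i&-b_{i-1}^2\\1&0\end{pmatrix},\qquad b_0=0.
\]
These polynomials, for all intervals of the recursion, cost $O(D\log(2D))$. Generically they do not vanish at the thresholds, because shifting $S$ by a scalar shifts $J'$ by the same scalar.

Suppose the $m$ indices of both halves of an interval of length $s$ are known. Its index at one threshold is their sum plus the index of the scalar Schur complement at the middle site. Up to sign, this complement is the characteristic polynomial of the interval divided by those of its halves. One index thus costs three tests. The index is a non-decreasing function of the threshold with values in $\{0,\dots,s\}$, so $s$ binary searches find all $m$ values at cost $O(s\log m)$.

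Summing over the recursion gives $O(D\log(2D)\log m)$ for each group. The total cost is
\[
O\big(n^2N\log m+nN\log(nm)\log m\big)=O(n^2N\log m+nN\log^2m).
\]
This proves Theorem~\ref{thm:upper}.

\subsection{Characteristic polynomials and band matrices}

\begin{proof}[Proof of Corollary~\ref{cor}]
The $m$ indices determine the sign in Theorem~\ref{thm:lower}. The $m$ determinants determine it after $m\le N$ further tests. The characteristic polynomial gives the determinants at $N$ fixed thresholds for free. This proves the three lower bounds for a suitable $m_0$.

The first two upper bounds are in Theorem~\ref{thm:upper}. For the third, compute $\Phi_{1,N}$ at cost $O(n^2N\log N)$ and apply the scalar reduction above to $J=\I$. The reduction and the characteristic polynomial of $J'$ cost $O(n^2N+nN\log(nN))$, which is within the required bound.
\end{proof}

The lower bounds persist when the $R_k$ are part of the input: a tree which is generically correct in $(S,R)$ is, for almost every fixed $R$, generically correct in $S$. The same reasoning applies when the $R_k$ range over positive definite or over lower triangular matrices. In the latter case $\I$ is a general symmetric band matrix of order $nN$ and half-bandwidth $n$. For $N\ge m_0$, its characteristic polynomial therefore requires $\Omega(n^2N\log N)$ multiplications, divisions and comparisons, a factor of order $\log N$ more than the number of entries in the band.

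\end{document}
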